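# Optimal Bias and Variance in the Experimental Evaluation of Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** When resources are limited, an individualized treatment rule treats the units with the highest scores. Imai and Li (2023) measure the performance of such a rule by the population average prescriptive effect (PAPE), and give a bias bound and a variance formula for its plug-in estimator. We determine the best combination of bias and variance available to any estimator. With bounded outcomes, the worst-case bias of the plug-in estimator is of order $n^{-1/2}$, the same as its standard error. We construct explicit estimators whose worst-case bias is of smaller order, down to $n^{-1}$. We prove that they are asymptotically optimal, including the leading constant, under every variance constraint $v_n/n$ with $v_n\to\infty$. Some of them have uniformly negligible bias and yet retain the first-order variance of the plug-in estimator whenever the conditional effect is Hölder continuous at the threshold. We also correct the published variance formula. Finally, we give a confidence interval that is valid at every sample size without any continuity condition and is asymptotically equivalent to the Wald interval under Hölder continuity.

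## 1 Introduction

Hospitals, schools, and firms often rank individuals by a score and treat as many as their budget permits. A randomized experiment can reveal whether such an individualized treatment rule (ITR) does better than a lottery with the same budget. Imai and Li (2023) call the difference the population average prescriptive effect (PAPE). Their Theorem 1 bounds the bias of a plug-in estimator and gives a formula for its variance. The bias arises because the threshold that exhausts the budget must be estimated.

In this paper, we ask how far that theorem can be improved if the estimator may be chosen freely. Let $p$ be the budget and $n$ the sample size, and suppose that outcomes lie in $[0,1]$. The worst-case bias of the plug-in estimator is asymptotically $\sqrt{2p(1-p)/(\pi n)}$ (Theorem 1). Our main result (Theorems 2 and 3) is that, among all estimators with variance at most $v/n$, the smallest worst-case bias is
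$$\{1+o(1)\}\,\frac{\pi\sqrt{p(1-p)}}{2n\,J^{-1}\big(\min\{n^{-1}\log v,\ \log 4\}\big)}\qquad\text{as } n,v\to\infty,$$
where $J(x)=(1+x)\log(1+x)+(1-x)\log(1-x)$ on $[0,1]$. The optimum is attained by an explicit signed combination of plug-in estimators at different budgets.

We then consider the consequences for inference. The bias can be made uniformly $o(n^{-1/2})$ at no first-order cost in variance for smooth populations (Theorem 4), although the worst-case variance must then increase. A confidence interval can instead allow for the uncertain threshold directly. We construct one that has guaranteed coverage in finite samples and loses nothing asymptotically for smooth populations (Theorem 5).

**Relevant Literature.** Later work on this problem has concentrated on normal approximation. Imai and Li (2025) prove a central limit theorem for sorted group effects when the conditional effect is continuous at the thresholds. Their Proposition 1 shows that a jump can make the bias non-negligible. Yadlowsky et al. (2025) and Sverdrup et al. (2023) obtain limit theorems for rank-weighted effects and Qini curves under regularity conditions. Li and Imai (2026) derive the limiting process of the estimated curve, including the correct limiting variance, and asymptotic confidence bands for a continuous conditional effect. These studies all analyze plug-in estimators. To our knowledge, neither a uniformly negligible bias nor a lower bound over all estimators has been available for the PAPE.

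A second literature concerns the cost of reducing bias. Doss and Sethuraman (1989) and Hirano and Porter (2012) give qualitative impossibility results. Low (1995) finds the exact trade-off for linear functionals in Gaussian white noise, and Derumigny and Schmidt-Hieber (2023) develop general lower bounds. The idea of estimating a polynomial approximation to a nonsmooth functional is due to earlier authors, including Lepski, Nemirovski and Spokoiny (1999), Paninski (2003), and Cai and Low (2011); see also Jiao, Han and Weissman (2017). We use the approximation of Favard (1937) and Akhiezer and Krein (1937), whose extremal zigzag function also motivates our lower bound, and the spectral calculation of Derriennic (1981).

Finally, our interval takes a union over plausible values of an unknown quantity, as in Berger and Boos (1994). Romano and Wolf (2000) combined finite-sample validity with asymptotic sharpness for a bounded mean.

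## 2 Evaluation Metric

### 2.1 The Setup

Unit $i$ has covariates $\mathbf X_i$, a binary treatment $T_i$, and an outcome $Y_i$. A fixed scoring rule assigns it the score $S_i=s(\mathbf X_i)$. The following assumptions are maintained throughout.

**Assumption 1 (No Interference).** Each unit has potential outcomes $Y_i(1)$ and $Y_i(0)$, and $Y_i=Y_i(T_i)$.

**Assumption 2 (Random Sampling).** The triples $(Y_i(1),Y_i(0),\mathbf X_i)$, $i=1,\dots,n$, are i.i.d. The outcomes have finite second moments, and the distribution function $F$ of the score is continuous.

**Assumption 3 (Complete Randomization).** The vector $\mathbf T$ is independent of the units and uniform over the assignments with $n_1\ge1$ treated and $n_0=n-n_1\ge1$ control units.

Continuity of $F$ can be arranged by breaking ties at random. Let $U_i=1-F(S_i)$, which is uniform on $[0,1]$, and let $R_i$ be the rank of unit $i$, with rank one for the highest score. We write
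$$\tau_i=Y_i(1)-Y_i(0),\qquad \lambda(u)=\mathbb E(\tau_i\mid U_i=u),\qquad M=\frac{n}{\min(n_1,n_0)}.$$

### 2.2 The Population Average Prescriptive Effect

Fix a budget $p\in(0,1)$, and put $\chi(u)=\mathbf 1\{u\le p\}$. The ITR $f$ treats unit $i$ when $\chi(U_i)=1$, and its PAPE is
$$\tau_{fp}=\mathbb E[\{\chi(U_i)-p\}\tau_i]=\int_0^1\{\chi(u)-p\}\lambda(u)\,du .$$
We set $k=\lfloor np\rfloor$ and $N=\sum_i\chi(U_i)$. The count $N$ is Binomial$(n,p)$ and is not observed.

A worst-case comparison requires a scale for the outcomes. Like Imai and Li (2023), who take the scoring rule to be one-to-one, we identify the covariates with the score. Let $\mathcal P$ be the class of all laws of $(Y_i(1),Y_i(0),S_i)$ with outcomes in $[0,1]$ and continuous $F$. Every measurable $\lambda$ with $|\lambda|\le1$ occurs in $\mathcal P$.

## 3 Estimation and Inference

### 3.1 The Plug-in Estimator

For weights $c=(c_1,\dots,c_n)$, define
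$$\hat\tau(c)=\frac1n\sum_{i=1}^n c_{R_i}\psi_i,\qquad \psi_i=\frac{nT_iY_i}{n_1}-\frac{n(1-T_i)Y_i}{n_0}.$$
The plug-in estimator $\hat\tau_{fp}$ of Imai and Li (2023) corresponds to $c_j=\mathbf 1\{j\le k\}-p$. We write $\psi_{(j)}$ for the value of $\psi$ at rank $j$, and $b_{\nu,j}(u)=\binom\nu j u^j(1-u)^{\nu-j}$ for the Bernstein basis.

**Theorem 1 (Exact Bias and Variance).** *Let $h(u)=\sum_{j=1}^n c_jb_{n-1,j-1}(u)$. Let $H$ be the symmetric function with $H(u,u')=\mathbb E\{c_{1+Z(u)}c_{2+Z(u')}\}$ for $u<u'$, where $Z(u)$ counts how many of $n-2$ independent uniform variables fall below $u$. Then $\mathbb E\hat\tau(c)=\int_0^1h\lambda$, and*
$$\mathbb V(\hat\tau(c))=\frac{\mathbb E(S_{c1}^2)}{n_1}+\frac{\mathbb E(S_{c0}^2)}{n_0}+\int_0^1\!\!\int_0^1\{H(u,u')-h(u)h(u')\}\lambda(u)\lambda(u')\,du\,du',\tag{1}$$
*where $S_{ct}^2$ is the sample variance, with divisor $n-1$, of the $n$ values $c_{R_i}Y_i(t)$. In particular,*
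$$\sup_{\mathcal P}|\mathbb E\hat\tau_{fp}-\tau_{fp}|=\frac{\mathbb E|N-k|}{n}=\{1+o(1)\}\sqrt{\frac{2p(1-p)}{\pi n}}.$$

The proof appears in Appendix A.1. The bound of Imai and Li (2023) is a tail bound for the bias given the estimated threshold, which fluctuates on the scale $n^{-1/2}$. Theorem 1 shows that averaging over the threshold does not improve this order in the worst case.

Equation (1) also corrects their variance formula, whose last term is
$$\frac{k(n-k)}{n^2(n-1)}\{(2p-1)\kappa_1^2-2p\kappa_1\kappa_0\},$$
with $\kappa_1=\mathbb E(\tau_i\mid R_i\le k)$ and $\kappa_0=\mathbb E(\tau_i\mid R_i>k)$. For $n=2$ and $p=1/2$, this equals $-\kappa_1\kappa_0/4$. In that case $c_{R_1}c_{R_2}=-1/4$, so the last term of (1) is
$$-\frac{(\kappa_1+\kappa_0)^2}{16}-\frac{(\kappa_1-\kappa_0)^2}{16}=-\frac{\kappa_1^2+\kappa_0^2}{8}.$$
The two expressions agree only if $\kappa_1=\kappa_0$.

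### 3.2 The Bias-Reduced Estimator

By Theorem 1, choosing the weights amounts to choosing a polynomial of degree less than $n$. The bias is small when this polynomial is close to $\chi-p$ in $L^1$. Write $u=\sin^2(\theta/2)$ and $p=\sin^2(\theta_p/2)$, with $\theta,\theta_p\in[0,\pi]$. For an integer $2\le m\le n-1$, define
$$q_m(u)=\frac{\theta_p}{\pi}+\frac1m\sum_{l=1}^{m-1}\cot\Big(\frac{\pi l}{2m}\Big)\sin(l\theta_p)\cos(l\theta).$$
This is a polynomial in $u$ of degree at most $m-1$, so it has a unique expansion $q_m=\sum_{j=1}^nw_jb_{n-1,j-1}$. Put $a_j=w_j-w_{j+1}$ and $\bar w=n^{-1}\sum_jw_j$. We propose the estimator
$$\tilde\tau_m=\sum_{j=1}^{n-1}a_j\hat\tau_{f,j/n}=\frac1n\sum_{j=1}^n(w_j-\bar w)\psi_{(j)}.\tag{2}$$
Its weights depend only on $(n,m,p)$, and (1) gives its exact variance.

**Theorem 2 (Bias and Variance Bounds for the Bias-Reduced Estimator).** *There is a constant $C$, depending only on $p$, such that*
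$$|\mathbb E\tilde\tau_m-\tau_{fp}|\le\|\lambda\|_\infty\left\{\frac{\pi\sqrt{p(1-p)}}{2m}+\frac{C}{m^{3/2}}\right\}.$$
*If $\mathbb E\{Y_i(t)^2\mid U_i\}\le K$ for $t=0,1$, then*
$$\mathbb V(\tilde\tau_m)\le\frac{CKM^2V_{n,m}}{n},\qquad V_{n,m}=\Big(1+\frac{m^2}{n}\Big)\exp\Big\{(n-1)J\Big(\frac m{n-1}\Big)\Big\}.$$

The proof appears in Appendix A.2. Neither bound requires continuity of $\lambda$.

### 3.3 The Optimal Trade-off between Bias and Variance

We now allow every estimator based on $\{S_i,T_i,Y_i\}_{i=1}^n$ that is integrable under each law in $\mathcal P$. It may be nonlinear or randomized, and it may use the values of the scores. For $v\in(1,\infty]$, define
$$B_n(v)=\inf\Big\{\sup_{\mathcal P}|\mathbb E\hat\tau-\tau_{fp}|\ :\ \sup_{\mathcal P}n\mathbb V(\hat\tau)\le v\Big\}.$$
The function $J$ increases from $J(0)=0$ to $J(1)=\log4$.

**Theorem 3 (Optimal Bias under a Variance Constraint).** *Suppose that $n\to\infty$ with $M$ bounded and that $v_n\to\infty$, where $v_n=\infty$ is allowed. Let $d_n=nJ^{-1}(\min\{n^{-1}\log v_n,\log4\})$. Then*
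$$B_n(v_n)=\{1+o(1)\}\frac{\pi\sqrt{p(1-p)}}{2d_n}.$$
*This value is attained asymptotically by $\tilde\tau_m$ for a suitable $m=\{1-o(1)\}d_n$. In particular,*
$$B_n(v_n)\sim\frac\pi2\sqrt{\frac{p(1-p)}{n\log v_n}}\ \text{ if }\log v_n=o(n),\qquad B_n(v_n)\sim\frac{\pi\sqrt{p(1-p)}}{2n}\ \text{ if }v_n\ge4^n.$$

The proof appears in Appendix A.3. The theorem shows that the leading constant in the bias bound of Theorem 2 and the exponent in its variance bound are both sharp. Because $v_n$ may diverge arbitrarily slowly, it also implies $\liminf_n\sqrt nB_n(v)>0$ for every fixed finite $v$. Thus, no estimator has both bias $o(n^{-1/2})$ and variance $O(n^{-1})$ uniformly over $\mathcal P$.

### 3.4 Bias Reduction without Loss for Smooth Populations

The variance cost in Theorem 3 is a worst-case cost. For moderate $m$, it disappears under the following local condition.

**Assumption 4 (Hölder Continuity at the Threshold).** For some $\lambda_p$, $\gamma\in(0,1]$, and $C_\lambda<\infty$, we have $|\lambda(u)-\lambda_p|\le C_\lambda|u-p|^\gamma$ for almost every $u$.

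For a constant $b$, define
$$\sigma^2(b)=\frac n{n_1}\mathbb V\Big[\{\chi(U_i)-p\}\Big\{Y_i(1)-\frac{n_1b}n\Big\}\Big]+\frac n{n_0}\mathbb V\Big[\{\chi(U_i)-p\}\Big\{Y_i(0)+\frac{n_0b}n\Big\}\Big].$$

**Theorem 4 (Negligible Bias with Unchanged Variance).** *Suppose that $n\to\infty$ with $M$ bounded, $m^2/n\to\infty$, and $m^2=o(n\log n)$. Then $\sup_{\mathcal P}|\mathbb E\tilde\tau_m-\tau_{fp}|=o(n^{-1/2})$. For each population in $\mathcal P$ that satisfies Assumption 4,*
$$n\,\mathbb E(\tilde\tau_m-\hat\tau_{fp})^2\to0,$$
*and both estimators have variance $\{\sigma^2(\lambda_p)+o(1)\}/n$.*

The proof appears in Appendix A.4. The limiting variance of the plug-in estimator is already known (Yadlowsky et al., 2025; Li and Imai, 2026). The new conclusion is that an estimator with uniformly negligible bias achieves it as well.

### 3.5 A Finite-Sample Confidence Interval

For $0\le j\le n$ and $|b|\le1$, let
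$$\xi_i(j,b)=(\mathbf 1\{R_i\le j\}-p)(\psi_i-b).$$
Let $\bar\xi(j,b)$ be the average of these values. Let $n\hat\sigma^2(j,b)$ be the sum of their squared deviations from the means of their respective treatment arms.

If $N$ were observed, $\bar\xi(N,b)$ would be unbiased for every fixed $b$. We therefore consider all plausible values of $N$, and choose $b$ so that the result is insensitive to this value. Put $r=\lceil(n-k)n^{-1/4}\rceil$, and let $\hat b$ be the projection of $r^{-1}\sum_{j=k+1}^{k+r}\psi_{(j)}$ onto $[-1,1]$. For $\alpha\in(0,1)$, set
$$\beta=\frac{\alpha}{5n^{1/4}},\qquad \ell=\log\frac2\beta,\qquad z=\Phi^{-1}\Big(1-\frac\alpha2+2\beta\Big),$$
$$\epsilon_n=M\left\{(z+\sqrt\ell)\frac{\sqrt{2n\ell}}r+6z\Big(\frac\ell n\Big)^{1/4}+\frac4{\beta\sqrt n}\right\},$$
where $\Phi$ is the standard normal distribution function. Let $\mathcal I_n$ be the smallest interval containing
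$$\bar\xi(j,\hat b)\pm\frac{z\hat\sigma(j,\hat b)+\epsilon_n}{\sqrt n}\qquad\text{for all }0\le j\le n\text{ with }|j-np|\le\sqrt{n\ell}.$$

**Theorem 5 (Finite-Sample Coverage and Asymptotic Length).** *For every $n_1,n_0\ge1$,*
$$\inf_{\mathcal P}\Pr(\tau_{fp}\in\mathcal I_n)\ge1-\alpha.$$
*If the population belongs to $\mathcal P$ and satisfies Assumption 4, and $n\to\infty$ with $M$ bounded, then the endpoints of $\mathcal I_n$ are*
$$\hat\tau_{fp}\pm\Phi^{-1}(1-\alpha/2)\frac{\sigma(\lambda_p)}{\sqrt n}+o_P(n^{-1/2}).$$

The proof appears in Appendix A.5. The interval does not use $\gamma$ or $C_\lambda$. We have not optimized the margin $\epsilon_n=O(n^{-1/4}\log n)$, and it is very conservative at moderate sample sizes.

## 4 Concluding Remarks

We have characterized, to first order, the smallest bias with which the PAPE can be estimated under every diverging constraint on the scaled variance. We have also shown that valid inference does not require continuity of the conditional effect.

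The bias bound of Theorem 2 extends to the cross-validation design of Imai and Li (2023). One applies it in each test fold given the training data, bounds $\|\lambda\|_\infty$ by the largest absolute conditional average treatment effect, and averages. Our optimality and coverage results concern fixed scoring rules. Their extension to estimated rules, the limit of $\sqrt nB_n(v)$ for fixed $v$, and the numerical performance of the proposed methods remain to be studied.

## A Supplementary Appendix

We use two facts repeatedly. First, given $\mathbf T$, the units are independent, and by exchangeability the law of the data sorted by score does not depend on $\mathbf T$. Second, $J(x)=\sum_{i\ge1}x^{2i}/\{i(2i-1)\}$. Hence $J$ is convex, $J(x)/x$ is increasing, and $x^2\le J(x)\le x^2\log4$.

### A.1 Proof of Theorem 1

Given $U_1,\dots,U_n$, the $\tau_i$ are independent with means $\lambda(U_i)$. Given $U_1=u$, the variable $R_1-1$ is Binomial$(n-1,u)$. Given $U_1=u<U_2=u'$, the pair $(R_1,R_2)$ has the law of $(1+Z(u),2+Z(u'))$. Thus, the exchangeable variables $\Delta_i=c_{R_i}\tau_i$ have mean $\int h\lambda$, and $\operatorname{Cov}(\Delta_1,\Delta_2)$ is the double integral in (1).

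Given the units, $\hat\tau(c)$ is a difference in means for the potential outcomes $c_{R_i}Y_i(t)$. By Neyman's formula, its conditional mean is $\bar\Delta$ and its conditional variance is $S_{c1}^2/n_1+S_{c0}^2/n_0-S_\Delta^2/n$. Here $\bar\Delta$ and $S^2_\Delta$ are the sample mean and variance of the $\Delta_i$. Exchangeability gives $\mathbb V(\bar\Delta)-\mathbb E(S_\Delta^2)/n=\operatorname{Cov}(\Delta_1,\Delta_2)$, which proves (1).

For the plug-in estimator, $h(u)+p=\Pr(R_1\le k\mid U_1=u)$. Also, $\chi(U_1)=\mathbf 1\{R_1\le N\}$. The supremum of the bias over $|\lambda|\le1$ is therefore
$$\int_0^1|h+p-\chi|=\Pr(\mathbf 1\{R_1\le k\}\ne\mathbf 1\{R_1\le N\})=\frac{\mathbb E|N-k|}n.$$
The asymptotic expression follows from the central limit theorem and uniform integrability. $\square$

### A.2 Proof of Theorem 2

In this subsection, $C$ depends only on $p$, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$. Write $q=q_m$ and $g=-q'$.

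**Lemma 1 (Approximation of the Threshold Rule).**

*(a) $\int_0^1|q-\chi|\le\pi\sqrt{p(1-p)}/(2m)+Cm^{-3/2}$ and $|\int_0^1(q-\chi)|\le Cm^{-3/2}$.*

*(b) $|q(0)-1|+|q(1)|\le C/m$.*

*(c) $\|g\|_2^2\le Cm$ and $\|(u-p)g\|_2^2\le C/m$.*

**Proof.** Let $\rho(x)=(\pi x/2)\cot(\pi x/2)$ for $|x|\le1$, with $\rho(0)=1$, and let $\rho(x)=0$ otherwise. Define
$$e(t)=\sum_{l\ge1}\{1-\rho(l/m)\}\frac{\sin lt}{\pi l}.$$
This is the error of the best $L^1$ approximation of the sawtooth function $\sum_l\sin(lt)/(\pi l)$ by trigonometric polynomials of degree less than $m$. The Favard–Akhiezer–Krein theorem (DeVore and Lorentz, 1993, Chapter 7) gives
$$\int_{-\pi}^\pi|e(t)|\,dt=\frac\pi{2m}.\tag{A1}$$

The $l$th Fourier coefficient of $e$ is $\varphi(l/m)/(2\pi\mathrm im)$, where $\varphi(x)=\{1-\rho(x)\}/x$ and $\varphi(0)=0$. The function $\varphi$ is Lipschitz, with $|\varphi'(x)|\le C/(1+x^2)$ almost everywhere. Hence the Fourier coefficients of $\{1-\exp(\mathrm it)\}e(t)$ are bounded by $Cm^{-2}/\{1+(l/m)^2\}$. Their absolute values sum to at most $C/m$, and their squares sum to at most $C/m^3$. Using Parseval's identity and the Cauchy–Schwarz inequality for the second bound below, we obtain
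$$|e(t)|\le\frac C{m|t|}\quad(0<|t|\le\pi),\qquad\int_{-\pi}^\pi|e(t)\sin t|\,dt\le Cm^{-3/2}.\tag{A2}$$

Regard $\chi$ and $q$ as even periodic functions of $\theta$. Comparing Fourier series shows that $\chi-q=e(\theta+\theta_p)-e(\theta-\theta_p)$ away from the jumps. Evaluating at $\theta=0$ and $\theta=\pi$ proves (b).

An integral over $u\in[0,1]$ equals the integral over $\theta\in[-\pi,\pi]$ with weight $|\sin\theta|/4$. Moreover, $|\sin(t\pm\theta_p)|$ differs from $\sin\theta_p=2\sqrt{p(1-p)}$ by at most $|\sin t|$. Therefore,
$$\int_0^1|q-\chi|\le\frac12\int_{-\pi}^\pi|e(t)|(\sin\theta_p+|\sin t|)\,dt,\qquad\Big|\int_0^1(q-\chi)\Big|\le\frac12\int_{-\pi}^\pi|e(t)\sin t|\,dt.$$
Part (a) follows from (A1) and (A2).

For (c), let $D(t)=(2\pi)^{-1}\sum_l\rho(l/m)\exp(\mathrm ilt)$. The function $\rho$ is continuous and its derivative has bounded variation. Thus, the absolute second differences of $\rho(l/m)$ sum to at most $C/m$, and $|D(t)|\le C\min\{m,1/(mt^2)\}$ for $|t|\le\pi$. The derivative of $q$ with respect to $\theta$ is
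$$\dot q(\theta)=-\frac2\pi\sum_{l=1}^{m-1}\rho(l/m)\sin(l\theta_p)\sin(l\theta)=D(\theta+\theta_p)-D(\theta-\theta_p).$$
On $[0,\pi]$, these two expressions give
$$|\dot q(\theta)|\le C\min\Big\{m,\ \frac1{m(\theta-\theta_p)^2},\ m^2\sin\theta\Big\}.$$
We have $g(u)^2du=2\dot q(\theta)^2d\theta/\sin\theta$ and $|u-p|\le|\theta-\theta_p|$. A fixed closed interval around $\theta_p$ inside $(0,\pi)$ contributes at most $Cm$ and $C/m$, respectively, to the two integrals in (c). Its complement contributes at most
$$C\int_0^\pi\min\{(m^2\sin\theta)^{-1},m^4\sin\theta\}\,d\theta\le Cm^{-2}\log(2m)$$
to each. $\square$

The next lemma rests on the eigenvalues found by Derriennic (1981). We include the short argument.

**Lemma 2 (Bernstein Coefficients).** *If $\phi=\sum_{j=0}^\nu\phi_jb_{\nu,j}$ has degree at most $d\le\nu$, then*
$$\frac1{\nu+1}\sum_{j=0}^\nu\phi_j^2\le\|\phi\|_2^2\prod_{i=1}^d\frac{\nu+1+i}{\nu+1-i}.$$

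**Proof.** The operator $\mathcal Dy=(\nu+1)\sum_jb_{\nu,j}\int_0^1b_{\nu,j}y$ is self-adjoint on $L^2[0,1]$. For $l\le\nu$,
$$(\nu+1)\int_0^1b_{\nu,j}(u)u^l\,du=\prod_{i=1}^l\frac{j+i}{\nu+1+i}.$$
By the factorial moments of the binomial distribution, $\mathcal Du^l$ is a polynomial of degree $l$ with leading coefficient $\mu_l=\prod_{i=1}^l(\nu+1-i)/(\nu+1+i)$. Hence the eigenvalues of $\mathcal D$ on polynomials of degree at most $d$ are $\mu_0\ge\dots\ge\mu_d>0$.

Write $\phi=\mathcal Dy$ with $y$ in this space. Then $\phi_j=(\nu+1)\int b_{\nu,j}y$, and so $(\nu+1)^{-1}\sum_j\phi_j^2=\int\phi y\le\|\phi\|_2^2/\mu_d$. $\square$

**Lemma 3 (Size and Location of the Weights).** *We have $|\sum_ja_j-1|\le C/m$ and, for $x\ge1$,*
$$\Big(\sum_j|a_j|\Big)^2\le CV_{n,m},\qquad\Big(\sum_{|j-np|>x}|a_j|\Big)^2\le CV_{n,m}\frac{m+n/m}x.$$

**Proof.** The first claim follows from $\sum_ja_j=q(0)-q(1)$ and Lemma 1(b). Let $\nu=n-2$. Differentiation in the Bernstein basis gives
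$$g=(n-1)\sum_{j=1}^{n-1}a_jb_{\nu,j-1},\qquad\nu(u-p)g+u(1-u)g'=(n-1)\sum_{j=1}^{n-1}(j-1-\nu p)a_jb_{\nu,j-1}.$$
Both polynomials have degree at most $m-1\le\nu$. Since $J'(x)=\log\{(1+x)/(1-x)\}$ is increasing, the product in Lemma 2 with $d=m-1$ is at most $\Gamma=\exp\{(n-1)J(m/(n-1))\}$.

The shifted Legendre polynomials are eigenfunctions of $y\mapsto-\{u(1-u)y'\}'$ with eigenvalues $l(l+1)$. Thus, $\|u(1-u)g'\|_2^2\le\int u(1-u)g'^2\le m^2\|g\|_2^2$. Also, $j-1-\nu p$ differs from $j-np$ by at most one. Lemmas 1(c) and 2 now yield
$$\sum_ja_j^2\le C\Gamma\frac mn,\qquad\sum_j(j-np)^2a_j^2\le C\Gamma\Big(\frac nm+\frac{m^3}n\Big).$$
With $x_0=m+n/m$, it follows that
$$\sum_j\{x_0^2+(j-np)^2\}a_j^2\le C\Gamma x_0^2\frac mn=CV_{n,m}x_0.$$
The sum of $\{x_0^2+(j-np)^2\}^{-1}$ is at most $C/x_0$ over all $j$, and at most $C/x$ over $|j-np|>x$. The Cauchy–Schwarz inequality completes the proof. $\square$

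We now prove Theorem 2. Since $\bar w=\int q$, Theorem 1 gives
$$\mathbb E\tilde\tau_m-\tau_{fp}=\int_0^1(q-\chi)\lambda-\int_0^1(q-\chi)\int_0^1\lambda.$$
The bias bound follows from Lemma 1(a).

For the variance, condition on $\mathbf T$ and fix $1\le j\le n-1$. Let $\psi^\circ$ be the value of $\psi$ at rank $j$ among the units other than $i$. The part of $n\hat\tau_{f,j/n}$ that depends on unit $i$ is
$$(\mathbf 1\{R_i\le j\}-j/n)\psi_i+\mathbf 1\{R_i>j\}\psi^\circ.$$
Replacing unit $i$ by an independent copy changes this by at most $|\psi_i|+|\psi_i'|+|\psi^\circ|$. Conditioning on the scores shows that each of these three terms has second moment at most $KM^2$. The Efron–Stein inequality, together with the fact that the conditional mean does not depend on $\mathbf T$, gives
$$\mathbb V(\hat\tau_{f,j/n})\le\frac{9KM^2}{2n}.\tag{A3}$$
The variance bound follows from (2), Minkowski's inequality, and Lemma 3. $\square$

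### A.3 Proof of Theorem 3

Write $v=v_n$ and $d=d_n$. The bounds on $J$ imply $d/\sqrt n\to\infty$ and $d^2\le n\log v$. Fix $\varepsilon\in(0,1/2)$.

**Upper bound.** Take $m=\lfloor(1-\varepsilon)d(n-1)/n\rfloor$. If $v<\infty$, convexity gives $(n-1)J(m/(n-1))\le(1-\varepsilon)\log v$. Theorem 2 then yields
$$n\mathbb V(\tilde\tau_m)\le CM^2(1+\log v)v^{1-\varepsilon}\le v$$
for all large $n$. If $v=\infty$, there is no constraint to check. The worst-case bias is at most $\{1+o(1)\}\pi\sqrt{p(1-p)}/\{2(1-\varepsilon)d\}$. Letting $\varepsilon$ decrease to zero sufficiently slowly proves the upper bound.

**Lower bound.** We construct a family of populations along which the PAPE oscillates faster than the expectation of any estimator satisfying the constraint.

*Step 1: An oscillating function.* Fix $0<\delta<\min(p,1-p)$, and let $x(\theta)=(1-\delta)\sin^2(\theta/2)$. Choose $\theta_*\in(0,\pi)$ with $x(\theta_*)=p-\delta/2$. Let $I\subset(0,\pi)$ be an open interval containing $\theta_*$ on which $p-3\delta/4\le x(\theta)\le p-\delta/4$.

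The Fejér kernel $\mathcal F_s(t)=\sum_{|l|<s}(1-|l|/s)\exp(\mathrm ilt)$ satisfies $0\le\mathcal F_s(t)\le1/\{s\sin^2(t/2)\}$. We may therefore fix an integer $s$, independent of $n$, such that $\mathcal F_s(\theta-\theta_*)\le\varepsilon$ on $[-\pi,\pi]\setminus I$. Put
$$L=\lceil(1+\varepsilon)d\rceil+s,\qquad A=\frac{\pi\sqrt{(p-\delta)(1-p-\delta)}}{2L},\qquad t_j=\frac{j\pi}L\quad(-L<j\le L).$$

Let $G$ vanish outside $(p-\delta,p)$, satisfy $G(x(t_j))=(-1)^jA$ for $t_j\in I$, and interpolate linearly in between. On $I$,
$$x'=\sqrt{x(1-\delta-x)}\ge\sqrt{(p-\delta)(1-p-\delta)},$$
so consecutive nodes $x(t_j)$ are at least $2A$ apart. For large $n$, we also have $A\le\delta/4$. Hence $|G|\le A$ and $|G'|\le1$.

*Step 2: The populations.* Under $P_+$ and $P_-$, both potential outcomes equal $1/2$, and the score is uniform on $(2,3)$ and $(-3,-2)$, respectively. Under $P_\circ$, the score $S$ is uniform on $(-\delta,0)$, and
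$$Y(1)=\frac{1-G'(p+S)}2,\qquad Y(0)=1-Y(1).$$
For $0\le t\le\delta$, we have $\delta\,\mathbb E_\circ(\tau_i\mathbf 1\{S>-t\})=G(p-t)$. Every mixture of these three laws thus belongs to $\mathcal P$ and has average treatment effect zero. If the weight of $P_\circ$ is at most $\delta$, its PAPE is at most $A$ in absolute value. In particular, for $0\le x\le1-\delta$, the population
$$P_x=xP_++\delta P_\circ+(1-\delta-x)P_-$$
has PAPE $G(x)$.

*Step 3: The expectation of an estimator.* Let $\hat\tau$ satisfy the variance constraint and have worst-case bias $B$. We will show that $B\ge\{1-2\varepsilon-o(1)\}A$, and so we may assume $B\le A$.

Let $\phi$ be the conditional expectation of $\hat\tau$ given the potential outcomes and scores of all units. This function does not depend on the population. Expanding the product measure shows that $Q(x)=\int\phi\,dP_x^{\otimes n}$ is a polynomial of degree at most $n$, and the same integral represents it for complex $x$. We have $|Q-G|\le B$ on $[0,1-\delta]$, and we can write
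$$Q(x(\theta))=\sum_{|l|\le n}Q_l\exp(\mathrm il\theta).$$

Suppose that $d<n$, so that $v<\infty$ and $nJ(d/n)=\log v$. For $x=x(\theta+\mathrm iy)$ with $\theta$ and $y$ real,
$$|x|+|1-\delta-x|=(1-\delta)\cosh y.$$
The total variation measure of $P_x$ therefore has mass between $1$ and $\cosh y$. After normalization, it is a mixture $P'$ of the kind considered in Step 2, with weight at most $\delta$ on $P_\circ$. The bias and variance bounds apply to $P'$. Since $A=o(n^{-1/2})$, for large $n$,
$$\mathbb E_{P'}|\hat\tau|\le A+B+\sqrt{v/n}\le2\sqrt{v/n}.$$
It follows that $|Q(x(\theta+\mathrm iy))|\le2\sqrt{v/n}\,(\cosh y)^n$. Computing Fourier coefficients along horizontal lines gives
$$|Q_l|\le2\sqrt{v/n}\,\inf_{y\ge0}e^{-|l|y}(\cosh y)^n=2\sqrt{v/n}\,\exp\{-nJ(|l|/n)/2\}.$$
Because $J(x)/x$ is increasing, and $Q_l=0$ for $|l|>n$,
$$|Q_l|\le2\sqrt{v/n}\;v^{-|l|/(2d)}\qquad\text{for all }|l|\ge d.\tag{A4}$$

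*Step 4: Comparison.* The weights $\omega_j=\mathcal F_s(t_j-\theta_*)/(2L)$ are nonnegative and sum to one. Those with $t_j\notin I$ sum to at most $\varepsilon$. Define $\Lambda(y)=\sum_j(-1)^j\omega_jy(t_j)$ for a function $y$. Then $\Lambda(G\circ x)\ge(1-2\varepsilon)A$, and hence
$$B\ge(1-2\varepsilon)A-|\Lambda(Q\circ x)|.\tag{A5}$$

Since $(-1)^j=\exp(\mathrm iLt_j)$, discrete orthogonality shows that $\Lambda$ annihilates $\exp(\mathrm il\theta)$ unless $l$ is at distance less than $s$ from an odd multiple of $L$. On each remaining exponential, its modulus is at most one.

If $d=n$, then $L-s>n$, and $\Lambda(Q\circ x)=0$. If $d<n$, then for each odd $i\ge1$ there are at most $4s$ relevant frequencies near $\pm iL$. Each satisfies $|l|\ge i(L-s)\ge i(1+\varepsilon)d$. By (A4),
$$|\Lambda(Q\circ x)|\le8s\sqrt{v/n}\sum_{i\ge1}v^{-i(1+\varepsilon)/2}=O(n^{-1/2}v^{-\varepsilon/2}).$$
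This is $o(A)$, uniformly over estimators, because $1/A=O(d)=O(\sqrt{n\log v})$ and $v\to\infty$. In both cases, (A5) gives
$$\liminf_n d_nB_n(v_n)\ge\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac\pi2\sqrt{(p-\delta)(1-p-\delta)}.$$
Letting $\varepsilon$ and $\delta$ tend to zero completes the proof. $\square$

### A.4 Proof of Theorem 4

The claim about the bias follows from Theorem 2. Fix a population in $\mathcal P$ that satisfies Assumption 4, and note that $|\lambda_p|\le1$. Constants may now depend on this population and on the bound for $M$. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. Define $\eta=\gamma/8$ and
$$W_j=\sum_{i\le j}(\psi_{(i)}-\lambda_p)-\sum_{i\le k}(\psi_{(i)}-\lambda_p).$$

**Lemma 4 (Increments near the Threshold).** *If $x\ge\sqrt n$ and $\mathcal B$ is a fixed set of ranks within distance $x$ of $np$, then*
$$\Big\|\sum_{j\in\mathcal B}(\psi_{(j)}-\lambda_p)\Big\|\le C\{\sqrt x+x(x/n)^\gamma\}.\tag{A6}$$
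*Consequently,*
$$\max_{|j-np|\le n^{1/2+\eta}}\|W_j\|\le Cn^{1/2-\eta},\qquad\Big\|\max_{|j-np|\le\sqrt n\log n}|W_j|\Big\|=o(\sqrt n).\tag{A7}$$

**Proof.** Split each summand into $\psi_{(j)}-\tau_{(j)}$, $\tau_{(j)}-\lambda(U_{(j)})$, and $\lambda(U_{(j)})-\lambda_p$.

For the first part, $\psi_i-\tau_i$ equals $T_i-n_1/n$ multiplied by $nY_i(1)/n_1+nY_i(0)/n_0\in[0,2M]$. Given the units, the treatment indicators are negatively correlated. The second moment of this sum is therefore at most $M^2|\mathcal B|$.

The terms of the second part are independent and centered given the scores. Their sum has second moment at most $|\mathcal B|$.

For the third part, the moments of uniform order statistics give $\|U_{(j)}-p\|\le Cx/n$. Assumption 4 and Jensen's inequality then give $\|\lambda(U_{(j)})-\lambda_p\|\le C(x/n)^\gamma$. This proves (A6).

Taking $x=n^{1/2+\eta}$ gives the first bound in (A7). For the second, use a grid of ranks with spacing $\lceil n^{1/2-\eta/2}\rceil$. It has $O(n^{\eta/2}\log n)$ points in the stated range, so the maximum over the grid has norm $O(n^{1/2-\eta/2}\log n)$. Between grid points, $W_j$ changes by $O(n^{1/2-\eta/2})$. $\square$

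Direct calculation gives
$$\bar\xi(j,b)=\hat\tau_{fp}+\frac{W_j}n+(\lambda_p-b)\frac{j-k}n-b\Big(\frac kn-p\Big).\tag{A8}$$
Hoeffding's inequality gives $\Pr(|N-np|>\sqrt n\log n)\le2\exp(-2\log^2n)$, while $|W_N|\le Cn$. Hence (A7) implies $\|W_N\|=o(\sqrt n)$, and
$$\|\hat\tau_{fp}-\bar\xi(N,\lambda_p)\|=o(n^{-1/2}).$$

For fixed $b$, the variables $\xi_i(N,b)=\{\chi(U_i)-p\}(\psi_i-b)$ are independent given $\mathbf T$, and
$$\mathbb E\{\bar\xi(N,b)\mid\mathbf T\}=\tau_{fp},\qquad\mathbb V\{\bar\xi(N,b)\mid\mathbf T\}=\sigma^2(b)/n.\tag{A9}$$
Thus, $\hat\tau_{fp}$ has bias $o(n^{-1/2})$ and variance $\{\sigma^2(\lambda_p)+o(1)\}/n$ at this population.

Since $\hat\tau_{fp}-\hat\tau_{f,k/n}=O(1/n)$, it remains to show that $\tilde\tau_m-\hat\tau_{f,k/n}$ has standard deviation $o(n^{-1/2})$. Write
$$\tilde\tau_m-\hat\tau_{f,k/n}=\sum_ja_j(\hat\tau_{f,j/n}-\hat\tau_{f,k/n})+\Big(\sum_ja_j-1\Big)\hat\tau_{f,k/n}.$$
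The last term has standard deviation $O(m^{-1}n^{-1/2})$ by Lemma 3 and (A3). With $\bar\psi=n^{-1}\sum_i\psi_i$, which has variance $O(1/n)$, we have
$$\hat\tau_{f,j/n}-\hat\tau_{f,k/n}=\frac{W_j}n+\frac{j-k}n(\lambda_p-\bar\psi).$$
By (A7), its standard deviation is $O(n^{-1/2-\eta})$ when $|j-np|\le n^{1/2+\eta}$. By (A3), it is $O(n^{-1/2})$ for every $j$.

The conditions on $m$ imply $V_{n,m}=n^{o(1)}$ and $m+n/m=n^{1/2+o(1)}$. Lemma 3 therefore gives
$$\sum_j|a_j|\le n^{o(1)},\qquad\sum_{|j-np|>n^{1/2+\eta}}|a_j|\le n^{-\eta/2+o(1)}.$$
By Minkowski's inequality, the weighted sum has standard deviation at most $n^{-1/2-\eta/2+o(1)}$. $\square$

### A.5 Proof of Theorem 5

We use the following result of Goldstein (2010). Suppose that $X_1,\dots,X_n$ are independent and centered, with total variance $\sigma^2>0$. Then the $L^1$ Wasserstein distance between $\sum_iX_i$ and $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_i\mathbb E|X_i|^3$.

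Condition on $\mathbf T$. For $|b|\le1$, we have $|\psi_i-b|\le2M$. The quantity $\sqrt n\hat\sigma(j,b)$ is the norm of a fixed orthogonal projection of the vector $(\xi_i(j,b))_i$. Hence, for $|b|,|b'|\le1$,
$$|\hat\sigma(j,b)-\hat\sigma(j',b')|\le|b-b'|+2M\sqrt{|j-j'|/n}.\tag{A10}$$

**Coverage.** Let $b_*=r^{-1}\sum_{j=k+1}^{k+r}\mathbb E\psi_{(j)}$. This constant lies in $[-1,1]$, since $\mathbb E\psi_{(j)}=\mathbb E\lambda(U_{(j)})$. We consider four events.

First, by Hoeffding's inequality, $|N-np|\le\sqrt{n\ell}$ with probability at least $1-\beta$.

Second, replacing one unit changes at most one member of the collection $\psi_{(k+1)},\dots,\psi_{(k+r)}$. Their average changes by at most $2M/r$. By McDiarmid's inequality, with probability at least $1-\beta$,
$$|\hat b-b_*|\le M\sqrt{2n\ell}/r.$$

Third, $\hat\sigma^2(N,b_*)$ is a function of the independent variables $\xi_i(N,b_*)$. Changing one of them changes it by at most $16M^2/n$, and its expectation is within $8M^2/n$ of $\sigma^2(b_*)$. By McDiarmid's inequality, with probability at least $1-\beta$,
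$$\sigma^2(b_*)\le\hat\sigma^2(N,b_*)+4M^2\{\sqrt{8\ell/n}+2/n\}.$$
Since $\ell\ge1$, this implies $\sigma(b_*)\le\hat\sigma(N,b_*)+6M(\ell/n)^{1/4}$.

Fourth, by (A9), $\sqrt n\{\bar\xi(N,b_*)-\tau_{fp}\}$ is a sum of independent centered variables bounded by $4M/\sqrt n$. Goldstein's bound provides a coupling with a $\mathcal N(0,\sigma^2(b_*))$ variable at expected distance at most $4M/\sqrt n$. The same holds trivially if $\sigma(b_*)=0$. By Markov's inequality, with probability at least $1-(\alpha-4\beta)-\beta$,
$$\sqrt n|\bar\xi(N,b_*)-\tau_{fp}|\le z\sigma(b_*)+\frac{4M}{\beta\sqrt n}.$$

All four events occur with probability at least $1-\alpha$. On their intersection,
$$\sqrt n|\bar\xi(N,\hat b)-\bar\xi(N,b_*)|=|\hat b-b_*|\frac{|N-np|}{\sqrt n}\le\sqrt\ell\,|\hat b-b_*|.$$
Combining these bounds with (A10) gives $\sqrt n|\bar\xi(N,\hat b)-\tau_{fp}|\le z\hat\sigma(N,\hat b)+\epsilon_n$. The index $j=N$ is among those that define $\mathcal I_n$, so $\tau_{fp}\in\mathcal I_n$.

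**Length.** Under Assumption 4, (A6) with $x=r+1$ gives $\|\hat b-\lambda_p\|=O(n^{-3/8}+n^{-\gamma/4})$. Since $\ell=O(\log n)$, (A7) and (A8) imply
$$\max_{|j-np|\le\sqrt{n\ell}}|\bar\xi(j,\hat b)-\hat\tau_{fp}|=o_P(n^{-1/2}).$$
The bounded-differences argument for the third event also gives $\hat\sigma(N,\lambda_p)-\sigma(\lambda_p)=o_P(1)$. By (A10), $\hat\sigma(j,\hat b)-\sigma(\lambda_p)=o_P(1)$ uniformly over the same range of $j$. Finally, $z\to\Phi^{-1}(1-\alpha/2)$ and $\epsilon_n\to0$, which yields the stated endpoints. $\square$
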